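\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A short proof of the limit theorem for the residual coefficient of variation of exponential samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Del Castillo, Daoudi and Lockhart obtained the Gaussian limit of the empirical residual coefficient of variation of an exponential sample, and from it the null distribution of their multiple threshold test. This article gives a short proof of both results. It covers any fixed number of thresholds, constants or order statistics, each exceeded by a positive limiting fraction of the sample. Their expansion at a fixed threshold, for continuous non-negative variables with finite fourth moment, is also recovered.

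The proof rests on one exact identity for sums of a Laguerre polynomial of the excesses. The identity gives the covariance without truncated moments or matrix products. It also justifies the use of sample quantiles as thresholds, with no tightness argument.
\end{abstract}

\section{Introduction}

By the results of Balkema and de Haan (1974) and Pickands (1975), the generalized Pareto distribution (GPD) is the natural model for excesses over a high threshold. Inside this family the exponential distribution is the member whose coefficient of variation (CV) equals $1$. Del Castillo, Daoudi and Lockhart (2011), called CDL below, use this fact to tell exponential tails from polynomial ones. They compute the empirical CV of the excesses, $cv(t)$, at several thresholds $t$, and combine the values in a plot and in a test statistic $T_m$.

Their main result is a limit theorem in three parts, numbered here as in their preprint.
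\begin{enumerate}
\item[(i)] For a continuous non-negative variable with finite fourth moment, and a fixed $t$ exceeded with positive probability, $cv(t)$ has a linear expansion with remainder $O_p(1/n)$ (their Theorem 2).
\item[(ii)] For an exponential variable of mean $\mu$, the finite-dimensional distributions of $\sqrt n\,(cv(t)-1)$ tend to those of a centered Gaussian process with covariance $\exp((s\wedge t)/\mu)$ (their Corollary 4).
\item[(iii)] For an exponential variable and fixed $m$, the statistic $T_m$, whose thresholds are sample quantiles, tends in distribution to a weighted sum of independent $\chi_1^2$ variables (their Theorem 8).
\end{enumerate}

The purpose of this paper is to prove all three parts more simply. Under exponentiality $cv(t)-1$ is, to first order, the average of the Laguerre polynomial $L_2(y)=1-2y+y^2/2$ over the excesses. A change of threshold translates $L_2$, and so adds terms of lower degree, to which $L_2$ is orthogonal. This remark determines the covariance, and it applies equally when the thresholds are order statistics. The only limit theorems needed are the law of large numbers and the central limit theorem for independent and identically distributed vectors.

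Several ingredients have appeared before. For a single sample, the relation between $L_2$ and the CV, or Greenwood's statistic, is known from smooth tests of exponentiality; see Koziol (1987) and Rayner and Best (1989). Hall and Wellner (1979, Example 4.1 of the updated version) found the covariance in (ii), up to scale, for the empirical mean residual life. They used empirical processes, and remarked that lack of memory should allow a more elementary treatment. Wadsworth (2016) exploits the asymptotically independent increments of maximum likelihood estimators across thresholds. Del Castillo and Padilla (2016) extend the CV method to the GPD, an extension that is not considered here. The step that I have not seen elsewhere is Proposition \ref{iso}, which settles the covariance and the random thresholds together.

Section 2 proves (i) by completing a square. Section 3 contains the key identity and a limit theorem that includes (ii). Section 4 deduces (iii) and compares the argument with other routes. No result of CDL is assumed. As in their paper, convergence of processes means convergence of finite-dimensional distributions.

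\section{The residual coefficient of variation as an average}

Let $X_1,\dots,X_n$ be independent copies of a continuous non-negative random variable $X$. For $t\ge0$ and a function $f$, write
\[
n(t)=\sum_{j=1}^n 1_{(X_j>t)},\qquad
S_f(t)=\sum_{j=1}^n f(X_j-t)\,1_{(X_j>t)},\qquad
\bar f=\frac{S_f(t)}{n(t)} .
\]
Thus a bar denotes an average over the excesses $y=X_j-t>0$. The empirical residual CV and its population value are
\[
cv(t)=\frac{\bigl(\overline{y^2}-\bar y^{\,2}\bigr)^{1/2}}{\bar y},\qquad
CV(t)=\frac{\mathrm{Var}(X-t\mid X>t)^{1/2}}{E(X-t\mid X>t)} .
\]
In all asymptotic statements the probability of having no excesses tends to zero, and $cv$ may be defined arbitrarily on that event.

\begin{proposition}\label{lin}
Let $\theta$ and $c$ be positive constants, and let
\[
\psi(y)=\frac{y^2-(1+c^2)(2\theta y-\theta^2)}{2c\theta^2}.
\]
Suppose that at a threshold $\tau$, which may be random and depend on $n$, both $\bar y-\theta$ and $\bar\psi$ are $O_p(n^{-1/2})$. Then
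\[
cv(\tau)=c+\bar\psi+O_p(1/n).
\]
\end{proposition}

\begin{proof}
Since $\overline{y^2}=\bar y^{\,2}(1+cv^2)$ and $2\theta\bar y-\theta^2=\bar y^{\,2}-(\bar y-\theta)^2$, we have
\[
2c\theta^2\,\bar\psi=\bar y^{\,2}\,(cv^2-c^2)+(1+c^2)(\bar y-\theta)^2 .
\]
As $\theta^2/\bar y^{\,2}=1+O_p(n^{-1/2})$, it follows that $cv^2=c^2+2c\bar\psi+O_p(1/n)$, that is, $cv^2-(c+\bar\psi)^2=O_p(1/n)$. Divide by $cv+c+\bar\psi$, which exceeds $c/2$ with probability tending to one.
\end{proof}

To state (i) in the form given by CDL, put
\[
\mu_k=E\bigl[X^k1_{(X>t)}\bigr],\qquad
W_k=\frac1{\sqrt n}\sum_{j=1}^n\bigl\{X_j^k1_{(X_j>t)}-\mu_k\bigr\},
\]
and let $d=\mu_1-t\mu_0$ and $\Delta=(\mu_2\mu_0-\mu_1^2)^{1/2}$. The next theorem is not needed in the later sections.

\begin{theorem}\label{expansion}
Let $X$ be continuous and non-negative, with finite fourth moment, and fix $t\ge0$ with $\mu_0>0$. Then
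\[
\sqrt n\,\bigl(cv(t)-CV(t)\bigr)=a_2W_2+a_1W_1+a_0W_0+O_p(n^{-1/2}),
\]
where
\[
a_2=\frac{\mu_0}{2d\Delta},\qquad
a_1=\frac{\mu_0(t\mu_1-\mu_2)}{d^2\Delta},\qquad
a_0=\frac{\mu_1\mu_2+t\mu_0\mu_2-2t\mu_1^2}{2d^2\Delta}.
\]
\end{theorem}

\begin{proof}
Take $\theta=E(X-t\mid X>t)=d/\mu_0$ and $c=CV(t)=\Delta/d$, which is positive because $X$ is continuous. The second moment of the excess is $(1+c^2)\theta^2$. Hence $(X-t-\theta)1_{(X>t)}$ and $\psi(X-t)1_{(X>t)}$ have mean zero, and both have finite variance. By Chebyshev's inequality, $n(t)/n-\mu_0$, $\bar y-\theta$ and $\bar\psi$ are $O_p(n^{-1/2})$. Proposition \ref{lin} gives
\[
\sqrt n\,\bigl(cv(t)-c\bigr)=\frac{S_\psi(t)}{\mu_0\sqrt n}+O_p(n^{-1/2}).
\]
Write $\psi(x-t)/\mu_0=a_2x^2+a_1x+a_0$. The zero mean says that $\sum a_k\mu_k=0$, so the leading term is $\sum a_kW_k$. The coefficients are
\[
a_2=\frac1{2c\theta^2\mu_0},\qquad
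a_1=-2\bigl\{t+(1+c^2)\theta\bigr\}a_2,\qquad
a_0=-\frac{a_1\mu_1+a_2\mu_2}{\mu_0}.
\]
These are the stated values, since $t+(1+c^2)\theta=E\bigl(X(X-t)\mid X>t\bigr)/\theta=(\mu_2-t\mu_1)/d$.
\end{proof}

\begin{example}\label{laguerre}
For the exponential distribution of mean $1$ we have $\theta=c=1$ at every threshold. Then $\theta-y$ and $\psi(y)$ are the Laguerre polynomials
\[
L_1(y)=1-y,\qquad L_2(y)=1-2y+y^2/2 .
\]
If $Y$ is exponential of mean $1$ and $L$ is either polynomial, then
\begin{equation}\label{orth}
E\,L(Y)=0,\qquad E\bigl[L(Y)\,L(Y+a)\bigr]=1\quad\text{for every real }a.
\end{equation}
Indeed, $EY^k=k!$ shows that the products of $L_1(Y)$ with $1,Y$ have means $0,-1$, and that the products of $L_2(Y)$ with $1,Y,Y^2$ have means $0,0,2$. So only the leading term of $L(Y+a)$ contributes.
\end{example}

\section{Limit distribution along the CV-plot}

The CV-plot of CDL displays $cv$ at the order statistics $X_{(1)}<\dots<X_{(n)}$, while (ii) concerns constant thresholds. Both cases can be treated at once. Call a threshold \emph{admissible} if it is a non-negative constant or an order statistic of non-random rank. The constant or the rank may depend on $n$. The property that matters is that an admissible threshold does not move when an observation lying strictly above it is increased.

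\begin{proposition}\label{iso}
Let $X$ be exponential of mean $1$, let $L$ be $L_1$ or $L_2$, and write $S=S_L$. For every $n$ and all admissible thresholds $\sigma$ and $\tau$,
\begin{equation}\label{key}
E\bigl[S(\sigma)S(\tau)\bigr]=E\,n(\sigma\vee\tau).
\end{equation}
Consequently,
\begin{equation}\label{dist}
E\bigl[(S(\sigma)-S(\tau))^2\bigr]=E\,\bigl|n(\sigma)-n(\tau)\bigr| .
\end{equation}
\end{proposition}

\begin{proof}
With $u=\sigma\vee\tau$ and $v=\sigma\wedge\tau$,
\[
S(\sigma)S(\tau)=\sum_{j=1}^n 1_{(X_j>u)}\,L(X_j-u)\,S(v).
\]
Each term is integrable, since $|L(y)|\le(1+y)^2$ for $y\ge0$. Fix $j$, and let $u'\ge u$ and $v'\ge v$ be the values taken by $u$ and $v$ when $X_j$ is replaced by $+\infty$. They depend only on the other observations. If $X_j>u$, the replacement moves neither threshold. Hence the events $\{X_j>u\}$ and $\{X_j>u'\}$ coincide, and on them $u=u'$ and $v=v'$.

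Condition on this event and on the other observations. By lack of memory, $Y=X_j-u'$ is exponential of mean $1$. The $j$-th term is $L(Y)\{L(Y+a)+b\}$, where
\[
a=u'-v',\qquad b=\sum_{i\ne j}L(X_i-v')\,1_{(X_i>v')}
\]
are now constants. By (\ref{orth}) its conditional mean is $1$. So the $j$-th term has expectation $\Pr\{X_j>u\}$, and summing over $j$ gives (\ref{key}). For (\ref{dist}), expand the square and use $n(\sigma\vee\tau)=n(\sigma)\wedge n(\tau)$.
\end{proof}

Formula (\ref{dist}) is an analogue of Wald's second identity for stopped sums. It says that two thresholds are interchangeable as soon as they leave nearly the same number of excesses.

\begin{theorem}\label{main}
Let $X$ be exponential, fix $m$, and let $\tau_0,\dots,\tau_m$ be admissible thresholds such that $n(\tau_k)/n$ tends in probability to a constant $p_k>0$ for each $k$. Then the vector with components $\sqrt n\,(cv(\tau_k)-1)$ converges in distribution to a centered normal vector with covariances $1/(p_i\vee p_j)$.
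\end{theorem}

\begin{proof}
By a change of scale we may assume that the mean is $1$. By (\ref{key}), $E[S_L(\tau_k)^2]\le n$ for $L=L_1,L_2$, so the averages $\bar L_1$ and $\bar L_2$ at $\tau_k$ are $O_p(n^{-1/2})$. Thus Proposition \ref{lin} applies with $\theta=c=1$ and $\psi=L_2$. Write $S=S_{L_2}$.

Put $t_k=-\log p_k$. The ratios $n(\tau_k)/n$ and $n(t_k)/n$ lie in $[0,1]$ and both tend to $p_k$ in probability, so $E|n(\tau_k)-n(t_k)|=o(n)$. By (\ref{dist}), $S(\tau_k)-S(t_k)=o_p(\sqrt n)$. Therefore
\[
\sqrt n\,\bigl(cv(\tau_k)-1\bigr)=\frac{n}{n(\tau_k)}\,\frac{S(\tau_k)}{\sqrt n}+o_p(1)
=\frac{S(t_k)}{p_k\sqrt n}+o_p(1).
\]
The vector $(S(t_0),\dots,S(t_m))$ is a sum of $n$ independent and identically distributed vectors. They are centered by (\ref{orth}), and their covariances are $p_i\wedge p_j$ by (\ref{key}) with $n=1$. The central limit theorem gives a normal limit with covariances $(p_i\wedge p_j)/(p_ip_j)=1/(p_i\vee p_j)$.
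\end{proof}

Constant thresholds give (ii), together with the two reformulations that CDL state as their Proposition 5 and Corollary 6.

\begin{corollary}\label{process}
Let $X$ be exponential of mean $\mu$. In the sense of finite-dimensional distributions:
\begin{enumerate}
\item[(a)] $\sqrt n\,(cv(t)-1)$, $t\ge0$, converges to a centered Gaussian process with covariance $\exp((s\wedge t)/\mu)$;
\item[(b)] $\sqrt n\,(cv(\mu\log t)-1)$, $t\ge1$, converges to standard Brownian motion restricted to $[1,\infty)$;
\item[(c)] $\sqrt{n(t)}\,(cv(t)-1)$, $t\ge0$, converges to the centered Ornstein--Uhlenbeck process with covariance $\exp(-|s-t|/(2\mu))$.
\end{enumerate}
\end{corollary}

\begin{proof}
A constant threshold $t$ has $n(t)/n\to e^{-t/\mu}$, so Theorem \ref{main} gives (a). The change of time in (b) turns the covariance into $s\wedge t$. For (c), multiply by $(n(t)/n)^{1/2}$, which tends to $e^{-t/(2\mu)}$ in probability.
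\end{proof}

\section{The test with multiple thresholds}

Let $q_0=0$, and for $k\ge1$ let $q_k=X_{(n-n_k)}$, where $n_k=\lfloor n/2^k\rfloor$. Any other non-random integers with $n_k/n\to2^{-k}$ serve equally well. The statistic of CDL is
\[
T_m=n\sum_{k=0}^m2^{-k}\bigl(cv(q_k)-1\bigr)^2 .
\]

\subsection{Asymptotic distribution}

\begin{theorem}\label{test}
Let $X$ be exponential and fix $m$. Then $T_m$ converges in distribution to $\sum_{i=0}^m\lambda_iZ_i^2$, where the $Z_i$ are independent standard normal variables and the $\lambda_i$ are the eigenvalues of $\Sigma_m=\bigl(2^{-|i-j|/2}\bigr)_{i,j=0,\dots,m}$.
\end{theorem}

\begin{proof}
Theorem \ref{main} applies to the $q_k$ with $p_k=2^{-k}$. Hence the vector with components $2^{-k/2}\sqrt n\,(cv(q_k)-1)$ has a centered normal limit with covariances $2^{-(i+j)/2}\,2^{i\wedge j}=2^{-|i-j|/2}$. The squared length of the vector is $T_m$. In an orthonormal basis of eigenvectors of $\Sigma_m$, the limit has independent coordinates with variances $\lambda_i$.
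\end{proof}

The result is the same if sample quantiles are defined by interpolation. Suppose that $X_{(r)}\le q<X_{(r+1)}$, with $r=n-n_k$. Moving the threshold from $X_{(r)}$ to $q$ leaves the standard deviation of the excesses unchanged. It lowers their mean, which tends to $\mu$ in probability, by at most $X_{(r+1)}-X_{(r)}$. This spacing is exponential of mean $\mu/n_k$ (R\'enyi, 1953), so $cv$ changes by $O_p(1/n)$.

\subsection{Comparison with other approaches}

The comparison is with the preprint of CDL. There, (i) comes from a Taylor expansion in three variables. For (ii), the truncated exponential moments of orders $0$ to $4$ are listed as functions of $t$. They are substituted into the coefficient vector $a(t)$ of (i) and into the $3\times3$ covariance matrix $M(s,t)$ of the $W_k$. The nine terms of $a(s)'M(s,t)\,a(t)$, each a combination of polynomials and exponentials in $s$ and $t$, must then be reduced to $\exp((s\wedge t)/\mu)$, a calculation left to the reader. Here all of this is replaced by (\ref{orth}), which also shows why the cancellation takes place.

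For (iii), CDL replace $q_k$ by its limit $k\mu\log2$ in the covariance function. Convergence of finite-dimensional distributions does not by itself allow this substitution, so a further argument is required. One remedy is to prove tightness, for instance with the theory of empirical processes. Another is to use R\'enyi's representation of the order statistics, which leads to weighted sums and a central limit theorem for triangular arrays, and leaves constant thresholds to be treated separately. Here the substitution is justified by (\ref{dist}), which is the covariance identity read a second time.

Two parts of the argument are standard. Proposition \ref{lin} is the delta method in algebraic form, and the diagonalization in Theorem \ref{test} is the classical step that CDL also use. The simplification lies in the passage from the one to the other, made by Example \ref{laguerre} and Proposition \ref{iso}.

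\section{Bibliography}
\begin{enumerate}
\item Balkema, A. and de Haan, L. (1974). Residual life time at great age. \emph{Annals of Probability}, 2, 792--804.
\item del Castillo, J., Daoudi, J. and Lockhart, R. (2011). Methods to distinguish between polynomial and exponential tails. Preprint, arXiv:1112.0514. Journal version: \emph{Scandinavian Journal of Statistics}, 41 (2014), 382--393.
\item del Castillo, J. and Padilla, M. (2016). Modelling extreme values by the residual coefficient of variation. \emph{SORT}, 40, 303--320.
\item Hall, W. J. and Wellner, J. A. (1979). Estimation of mean residual life. Technical report. Updated version (2017), arXiv:1707.02484.
\item Koziol, J. A. (1987). An alternative formulation of Neyman's smooth goodness of fit tests under composite alternatives. \emph{Metrika}, 34, 17--24.
\item Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Annals of Statistics}, 3, 119--131.
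\item Rayner, J. C. W. and Best, D. J. (1989). \emph{Smooth Tests of Goodness of Fit}. Oxford University Press, New York.
\item R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4, 191--231.
\item Wadsworth, J. L. (2016). Exploiting structure of maximum likelihood estimators for extreme value threshold selection. \emph{Technometrics}, 58, 116--126.
\end{enumerate}

\end{document}
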